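\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hb}{\hat{\beta}}
\newcommand{\bp}{\bar{p}}
\newcommand{\bq}{\bar{q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\surp}{\mathrm{Surp}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{How Gold at Most: A Short Proof of the Golden Snitch Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huang, Lu, Guo and Kong model Quidditch as a sequence of independent rounds. The first team takes each round with probability $p\in(0,\frac12]$, and each round ends the game with probability $q\in(0,1)$. They find a closed form for the audience's expected surprise and study the score of the Golden Snitch that maximizes it. This score is zero when $p=\frac12$. When $p<\frac12$ it has an explicit upper bound, which is $\frac{1-2p}{2pq}+O(1)$ for fixed $p$ as $q\to0$. Their proof uses inequalities verified by Mathematica. We prove the whole theorem by a short argument that needs no computer. The surprise is a multiple of the expected number of pivotal rounds plus a term that decreases with the score, and the increments of the first part have a simple form. This yields one bound that covers both cases and is never weaker than theirs.
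\end{abstract}

\section{Introduction}\label{sec:intro}

Spectators enjoy a match in which the likely winner keeps changing. Ely et al.~\cite{ely} measure this by \emph{surprise}, the movement of the audience's belief about the outcome. A designer can influence surprise through a ``Game Changer'' such as the Golden Snitch in Quidditch, whose capture ends the match and earns a bonus. A small bonus leaves a weak team little hope, while a large one makes the ordinary goals irrelevant.

Huang et al.~\cite{snitch} analyze this trade-off in their main theorem (Theorem~3.1 there). They solve a piecewise recurrence for the belief and a second recurrence for the number of visits to each score difference. They then expand the expected surprise into seven terms and differentiate it in the bonus. The signs of six coefficients and a bound on a root are established by Mathematica \cite[Claims~3.2 and~3.3]{snitch}. Equally strong teams require a further calculus argument.

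\paragraph{This paper} We give a simpler, self-contained proof. It starts from the observation that the belief moves toward the team that takes the round, with one exception: a team may catch the Snitch and still lose. We call this a \emph{futile catch}. The correction due to futile catches decreases with the bonus, so it can be ignored when bounding the optimal bonus from above. The increments of what remains are controlled by a single linear function. We never solve the belief recurrence or differentiate the surprise, and the machine-verified inequalities are not needed.

\paragraph{Results overview} For $0<p\le\frac12$ and $0<q<1$, we show that every optimal score is at most $\lceil V\rceil$, where
\begin{equation}\label{eq:V}
V=V(p,q)=\frac{2(1-p)}{\kappa-(1-2p)}-\frac1\kappa,\qquad \kappa=\sqrt{1-4p(1-p)(1-q)^2}.
\end{equation}
\begin{itemize}
\item \textbf{Balanced match-up}: At $p=\frac12$ we have $V=0$, so the optimal score is zero.
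\item \textbf{Unbalanced match-up}: For $p<\frac12$, the bound $U$ of~\cite{snitch} satisfies $V<U\le V+1$. This gives both their bound and its asymptotics.
\end{itemize}

\subsection{Related Work}

The model and the theorem are due to Huang et al.~\cite{snitch}, whose proof is the only earlier one we know. We keep their parameters $\kappa,\beta,\hb$ and their idea of weighting the surprise at each state by its expected number of visits. They too discard decreasing terms and then inspect linear factors. Our decomposition discards more, and this is what makes the remaining signs evident.

An earlier paper of Huang, Kong, Liu, Schoenebeck and Xu~\cite{bonus} treats a fixed number of rounds with a bonus in the last one. Two of its ideas are used here. One is that a round with two outcomes, of probabilities $p$ and $1-p$, has expected surprise $2p(1-p)$ times the gap between the resulting beliefs \cite[Claim~3.2]{bonus}. The other is to take finite differences in the bonus, which there also leads to a two-term expression \cite[Theorem~4.1]{bonus}. A Quidditch round has four outcomes, and futile catches are exactly the correction that the two-outcome identity needs.

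Counting pivotal coordinates is familiar from the Margulis--Russo formula; see Cerf~\cite{cerf}. The factorization in Claim~\ref{cl:law} is an elementary case of the classical Wiener--Hopf factorization~\cite{feller}. Everything we use is proved below.

\section{Problem Statement: Quidditch}\label{sec:prob}

Gryffindor and Slytherin play independent rounds. Write $\bp=1-p$ and $\bq=1-q$. Gryffindor takes a round with probability $p$, and Slytherin takes it with probability $\bp$. Independently of who takes it, the round is a goal with probability $\bq$ and a catch of the Snitch with probability $q$. A goal is worth one point. A catch is worth $x\in\mathbb N=\{0,1,2,\dots\}$ points and ends the game. The higher total wins, and a tie goes to the catcher. By symmetry we assume $p\le\frac12$.

\subsection{Optimization Goal}

Let $n$ be the random number of rounds. Let $B_i$ be the probability that Gryffindor wins, given the first $i$ rounds, so that $B_n\in\{0,1\}$.

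\begin{definition}[Surprise~\cite{ely,snitch}]
The expected overall surprise at Snitch score $x$ is
\[
\surp(x)=\E\Big[\sum_{i=1}^n|B_i-B_{i-1}|\Big].
\]
An \emph{optimal score} $x^*$ is any maximizer of $\surp$ over $\mathbb N$.
\end{definition}

\subsection{The Markov Chain and Its Final Lead}

Until the catch, the state of the game is Gryffindor's lead $\delta\in\mathbb Z$, which starts at $0$. Let $b_\delta$ be the probability that Gryffindor wins from state $\delta$, and let $v_\delta$ be the expected number of rounds that begin there.

Let $X$ be the lead just before the catch. Its law does not depend on $x$. With $X'$ an independent copy of $X$, put
\[
\mu_k=\Pr[X=k],\qquad \nu_k=\Pr[X+X'=k]\qquad(k\in\mathbb Z).
\]

\subsection{Method Overview}

\paragraph{Step 1 (Belief and visits)} Both $b_\delta$ and $v_\delta$ can be read from the law of $X$, which is two-sided geometric.

\paragraph{Step 2 (Surprise)} We write $\surp=2p\bp\,I+2R$, where $I$ counts pivotal rounds and $R$ accounts for futile catches.

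\paragraph{Step 3 (Optimal score)} The term $R$ is strictly decreasing, and $I$ is nonincreasing once $x\ge V$. It then remains only to compare $V$ with the constant of~\cite{snitch}.

\section{Results of Quidditch}\label{sec:results}

With $\kappa$ as in~\eqref{eq:V}, set\footnote{The footnote to Theorem~3.1 of~\cite{snitch} prints $1+\kappa$ in the numerator of $\beta$. This is a misprint: it would give $\beta\hb=1$ and leave $C_1,C_2$ undefined. We use the value of $\beta$ from Sections~3.1 and~3.2 of that paper.}
\[
d=1-2p,\qquad
\beta=\frac{1-\kappa}{2p\bq}=\frac{2\bp\bq}{1+\kappa},\qquad
\hb=\frac{1-\kappa}{2\bp\bq}=\frac{2p\bq}{1+\kappa},\qquad
\rho=\beta\hb=\frac{1-\kappa}{1+\kappa}.
\]
The bound of~\cite{snitch} is $U=\max\{1,\,-C_1/C_2-1/\log\beta\}$, where, with $A=\bq(1-\beta)(1-\hb)$,
\begin{align*}
C_1&=\frac{A\big(2p+\bp(1/\beta+\hb)\big)-dq(1-\hb)+q\hb(1-\beta)}{(1-\rho)^2}-\frac{2q\bp}{1-\beta},\\
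C_2&=\frac{A(p+\bp/\beta)-dq(1-\hb)}{1-\rho}.
\end{align*}
These two constants play no role until Section~\ref{sec:approx}.

\begin{theorem}[Main theorem; Huang et al.~\cite{snitch}]\label{thm:main}
Let $0<p\le\frac12$ and $0<q<1$. Then $\surp(x)$ has a closed form, given in Claim~\ref{cl:surp}, and the following hold.
\begin{itemize}
\item \textbf{Symmetric $p=\frac12$:} the only optimal score is $x^*=0$.
\item \textbf{General $p<\frac12$:} every optimal score satisfies $x^*\le\lceil U\rceil$. For fixed $p$ and $q\to0$,
\[
U=\frac1{2q}\Big(\frac{1-p}{p}-1\Big)+O(1).
\]
\end{itemize}
\end{theorem}

We first record the relations among the parameters. Since $1+\rho=2/(1+\kappa)$,
\begin{equation}\label{eq:id}
\beta=(1+\rho)\bp\bq,\qquad \hb=(1+\rho)p\bq,\qquad (1-\beta)(1-\hb)=(1+\rho)q,\qquad \frac1\kappa=\frac{1+\rho}{1-\rho}.
\end{equation}
Also $\kappa^2=d^2+4p\bp\,q(2-q)$, so $\kappa>d$, that is, $1+\kappa>2\bp$. Hence
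\begin{equation}\label{eq:order}
0<\hb\le\beta<\bq,\qquad\qquad V=\frac{1+d}{\kappa-d}-\frac1\kappa=\frac{\beta}{\bq-\beta}-\frac1\kappa\ \ge\ 0.
\end{equation}

\subsection{Belief and Expected Number of Visits}

From state $\delta$, the lead just before the catch is distributed as $\delta+X$, independently of who catches. Each round that begins at $\delta$ is the last one with probability $q$. These two facts give
\begin{equation}\label{eq:bv}
b_\delta=p\Pr[\delta+X\ge-x]+\bp\Pr[\delta+X>x],\qquad\qquad v_\delta=\mu_\delta/q.
\end{equation}
In particular, $b_\delta$ is nondecreasing in $\delta$.

\begin{claim}\label{cl:law}
Let $c=q/\kappa$. Then $\mu_k=c\hb^{k}$ and $\mu_{-k}=c\beta^{k}$ for $k\ge0$. For all $k\in\mathbb Z$,
\begin{align}
\nu_k&=c\,\mu_k\,(|k|+1/\kappa),\label{eq:nu}\\
\nu_k&=q\mu_k+\bq\,(p\nu_{k-1}+\bp\nu_{k+1}).\label{eq:step}
\end{align}
\end{claim}

\begin{proof}
Let $M=\E[z^X]$ for $|z|=1$. Conditioning on the first round gives $M=q+\bq(pz+\bp/z)M$. Multiplying by $M$ and comparing coefficients proves~\eqref{eq:step}. Solving for $M$ and using~\eqref{eq:id},
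\[
M=\frac{q}{1-\bq(pz+\bp/z)}=\frac{(1+\rho)q}{(1-\hb z)(1-\beta/z)}.
\]
Expanding the two geometric series gives $\mu_k=(1+\rho)q\sum_{j\ge0}\hb^{k+j}\beta^j=c\hb^k$ for $k\geq 0$, and likewise $\mu_{-k}=c\beta^k$.

In the sum $\nu_k=\sum_j\mu_j\mu_{k-j}$, the $|k|+1$ terms with $j$ between $0$ and $k$ all equal $c\mu_k$. Beyond either end, the terms shrink by a factor $\rho$ at each step. Thus $\nu_k=c\mu_k\big(|k|+1+\frac{2\rho}{1-\rho}\big)$, which is~\eqref{eq:nu}.
\end{proof}

\subsection{Surprise}

\begin{claim}\label{cl:surp}
For $x\in\mathbb N$ we have $\surp(x)=2p\bp\,I(x)+2R(x)$, where
\begin{align}
I(x)&=\Pr[|X|\le x]+\frac{\bq}{q}\Big(\bp\,(\nu_x+\nu_{x+1})+p\,(\nu_{-x}+\nu_{-x-1})\Big),\label{eq:I}\\
R(x)&=\frac{c^2\rho}{1-\rho}\left(\frac{\bp\hb^x(\bp+p\beta^{2x+1})}{1-\beta}+\frac{p\beta^x(p+\bp\hb^{2x+1})}{1-\hb}\right).\label{eq:R}
\end{align}
\end{claim}

This is a closed form, since Claim~\ref{cl:law} gives each $\nu_k$ and also $\Pr[|X|\le x]=1-\frac{c\beta^{x+1}}{1-\beta}-\frac{c\hb^{x+1}}{1-\hb}$.

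\begin{proof}
Consider a round that begins at $\delta$. Given that Gryffindor or Slytherin, respectively, takes this round, Gryffindor wins the game with probability
\[
b^+=\bq\,b_{\delta+1}+q\ind{\delta\ge-x}\qquad\text{or}\qquad b^-=\bq\,b_{\delta-1}+q\ind{\delta>x}.
\]
Let $Y$ be the change, during the round, in the winning probability of the team that takes it. The round's surprise is $|Y|=Y+2\max\{-Y,0\}$. Since $b_\delta=pb^++\bp b^-$,
\[
\E[Y]=p(b^+-b_\delta)+\bp(b_\delta-b^-)=2p\bp\,(b^+-b^-).
\]
Because $b_\delta$ is nondecreasing, $Y$ is negative only at a futile catch. Either Slytherin catches at $\delta>x$ and $Y=-(1-b_\delta)$, or Gryffindor catches at $\delta<-x$ and $Y=-b_\delta$. Weighting $\E|Y|$ by $v_\delta=\mu_\delta/q$ and summing over $\delta$ gives $\surp=2p\bp\,I+2R$, with
\[
I=\sum_\delta\mu_\delta\Big(\ind{|\delta|\le x}+\frac{\bq}{q}(b_{\delta+1}-b_{\delta-1})\Big),\qquad
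R=\sum_{j\ge1}\Big(\bp\,\mu_{x+j}(1-b_{x+j})+p\,\mu_{-x-j}\,b_{-x-j}\Big).
\]
(Here $b^+-b^-$ is the probability that the round is \emph{pivotal}, meaning that giving it to the other team would change the winner. So $I$ is the expected number of pivotal rounds.)

By~\eqref{eq:bv},
\[
b_{\delta+1}-b_{\delta-1}=\bp\Pr\big[\delta+X\in\{x,x+1\}\big]+p\Pr\big[\delta+X\in\{-x,-x-1\}\big].
\]
Averaging over $\delta$ with weights $\mu_\delta$ replaces $\delta$ by $X'$, which gives~\eqref{eq:I}. Again by~\eqref{eq:bv}, for $j\ge1$,
\begin{align*}
1-b_{x+j}&=\bp\Pr[X\le-j]+p\Pr[X\le-2x-1-j]=\frac{c\beta^j}{1-\beta}\,(\bp+p\beta^{2x+1}),\\
b_{-x-j}&=p\Pr[X\ge j]+\bp\Pr[X\ge2x+1+j]=\frac{c\hb^j}{1-\hb}\,(p+\bp\hb^{2x+1}).
\end{align*}
Since $\mu_{x+j}=c\hb^{x+j}$ and $\mu_{-x-j}=c\beta^{x+j}$, the series for $R$ is geometric with ratio $\rho$. Its sum is~\eqref{eq:R}.
\end{proof}

\subsection{Optimal $x^*$}\label{sec:opt}

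By~\eqref{eq:R}, $R$ is a positive combination of decaying exponentials, so it is strictly decreasing. For $k\ge1$, formula~\eqref{eq:I} and then~\eqref{eq:step} give
\begin{align*}
q\big(I(k)-I(k-1)\big)
&=\big[q\mu_k+\bq\bp\,(\nu_{k+1}-\nu_{k-1})\big]+\big[q\mu_{-k}+\bq p\,(\nu_{-k-1}-\nu_{-k+1})\big]\\
&=\big[\nu_k-\bq\,\nu_{k-1}\big]+\big[\nu_{-k}-\bq\,\nu_{-k+1}\big].
\end{align*}
Taking $k=x+1$ and inserting~\eqref{eq:nu}, we obtain
\begin{equation}\label{eq:diff}
I(x+1)-I(x)=\frac{c^2}{q}\Big(\hb^x h_x(\hb)+\beta^x h_x(\beta)\Big),\qquad
h_x(\gamma)=\gamma-(\bq-\gamma)\Big(x+\frac1\kappa\Big).
\end{equation}
The function $h_x$ is increasing in $\gamma$, so~\eqref{eq:order} gives
\[
h_x(\hb)\le h_x(\beta)=(\bq-\beta)(V-x).
\]
For every integer $x\ge V$ we therefore have $I(x+1)\le I(x)$, and hence $\surp(x+1)<\surp(x)$. So an optimal score exists, and every optimal score satisfies
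\begin{equation}\label{eq:bound}
x^*\le\lceil V\rceil .
\end{equation}
When $p=\frac12$ we have $d=0$ and $V=0$. This proves the symmetric case.

\subsection{Recovering and Approximating the Upper Bound}\label{sec:approx}

\begin{claim}\label{cl:compare}
$V<U\le V+1$.
\end{claim}

\begin{proof}
By~\eqref{eq:id}, $Ap=q\hb$, $A\bp=q\beta$ and $\bp\hb=p\beta$. So the numerator of $C_2$ is
\[
q\big(1+\hb-d(1-\hb)\big)=2q(p+\bp\hb)=2pq(1+\beta).
\]
The first numerator in $C_1$ exceeds this by $A(p+\bp\hb)+q\hb(1-\beta)=2q\hb=2pq(\beta+\hb)$. Also by~\eqref{eq:id}, $(1+\rho)(\bq-\beta)=\hb(1-\beta^2)$. Therefore
\[
\frac{C_1}{C_2}=\frac{1+2\beta+\hb}{(1+\beta)(1-\rho)}-\frac{\beta(1-\rho)}{\hb(1-\beta^2)},
\qquad\qquad
V=\frac{\beta(1+\rho)}{\hb(1-\beta^2)}-\frac{1+\rho}{1-\rho}.
\]
Adding these,
\[
V+\frac{C_1}{C_2}
=\frac{2\beta^2}{1-\beta^2}+\frac{\beta(1-\rho)+\hb(1-\beta)}{(1+\beta)(1-\rho)}
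=\frac{\beta}{1-\beta}+\frac{\hb}{1+\beta}\cdot\frac{1-\beta}{1-\rho}.
\]
The last product lies strictly between $0$ and $\beta/(1+\beta)$, because $\hb\le\beta$ and $\rho<\beta$. Put $t=-\log\beta>0$. Since $1-e^{-t}<t<\sinh t$,
\[
\frac1t-1<\frac{\beta}{1-\beta}<V+\frac{C_1}{C_2}<\frac{2\beta}{1-\beta^2}=\frac1{\sinh t}<\frac1t .
\]
Thus $V<-C_1/C_2-1/\log\beta<V+1$. As $V\ge0$, the claim follows.
\end{proof}

Claim~\ref{cl:compare} and~\eqref{eq:bound} give $x^*\le\lceil U\rceil$. Finally, fix $p<\frac12$ and let $q\to0$. From $\kappa^2=d^2+4p\bp\,q(2-q)$ and $d>0$ we get $\kappa-d=4p\bp\,q/d+O(q^2)$. Hence
\[
U=V+O(1)=\frac{2\bp}{\kappa-d}+O(1)=\frac{d}{2pq}+O(1)=\frac1{2q}\Big(\frac{1-p}{p}-1\Big)+O(1).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion and Discussion}\label{sec:con}

Once futile catches are set aside, both cases of the theorem come down to the sign of $V-x$. The resulting bound $\lceil V\rceil$ never exceeds $\lceil U\rceil$ and is sometimes smaller. For example, $p=q=\frac13$ gives $\beta=\frac12$, $\hb=\frac14$ and $V=\frac{12}{7}$, whereas $U=\frac{13}{21}+\frac1{\log2}>2$.

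Formula~\eqref{eq:diff} also applies to nearly balanced match-ups, which \cite{snitch} studies numerically. Since $\beta+\hb=2\bq/(1+\kappa)$, we have $h_0(\beta)+h_0(\hb)=0$. So $I(1)=I(0)$ and $\surp(1)<\surp(0)$, and a score of one is never optimal. By~\eqref{eq:bound}, $x^*=0$ whenever $V\le1$. For each fixed $q$, this covers all $p\le\frac12$ sufficiently close to $\frac12$.

The argument relies on independent rounds with constant $p$ and $q$. It does not address the MOBA model of~\cite{snitch}, where these probabilities vary with time and wealth.

\end{document}
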